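# Linear-Time Centroid Clustering from a Minimum Spanning Tree in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centroid method clusters $n$ points of $k$-dimensional real space by repeatedly replacing a closest pair with a single point. For fixed $k$ and any norm, Day and Edelsbrunner (1984) obtained the resulting hierarchy in $O(n^2)$ time, and dynamic closest pair structures have since given $O(n\log n)$ algorithms. We consider methods that place the new point near the pair it replaces, as the unweighted and weighted centroid methods do. For fixed $k$, any norm and $n$ distinct points, we describe a deterministic algorithm that converts a minimum spanning tree into the exact hierarchy in $O(n)$ worst-case time and space, with real arithmetic at unit cost. The output is the tree of clusters with their points and heights. Listing the agglomerations chronologically costs one further sort.

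The spanning tree can be replaced by a constant number of integer sorts. Hence the hierarchy is obtained from the points alone in $O(n)$ time when the ratio of largest to smallest distance is polynomial in $n$ and integer parts can be taken in constant time. For the unweighted centroid method, with the Manhattan, Euclidean or Chebychev metric and integer coordinates of $O(\log n)$ bits, the entire computation, chronological order included, takes $O(n)$ word operations.

**Keywords:** Algorithm complexity; Centroid clustering method; Geometric model; Minimum spanning tree; SAHN clustering method.

## 1. Introduction

Sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering methods begin with $n$ objects in separate clusters and unite two least dissimilar clusters until one remains. In a *centroid* method, each cluster is represented by a point of $R^k$, and the dissimilarity $d(x,y)$ of clusters $x$ and $y$ is the distance between their points. A fixed *rule* determines the cluster $z$ that replaces $x$ and $y$. The unweighted centroid method (UPGMC) takes $z=(n_xx+n_yy)/(n_x+n_y)$, where $n_x$ and $n_y$ are the cluster sizes. The weighted centroid or median method (WPGMC) takes $z=(x+y)/2$.

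We make the problem precise as follows. A cluster is described by a record of constant size that includes its point, its size and its *label*, the least index of an object in it. The rule is a deterministic function defined on any two records with different labels. The *key* of a pair of clusters is the triple consisting of their dissimilarity, the smaller label and the larger label. The *defining algorithm* always merges the pair with lexicographically least key. We call $z$ the *product* of the merge and $d(x,y)$ its *height*. The *hierarchy* is the binary tree of these merges, with their products and heights. Throughout, $k$ is fixed, and bounds are worst-case unless called expected.

Day and Edelsbrunner (1984) analyze an algorithm of Anderberg (1973) by a packing argument, and show that centroid methods need only $O(n^2)$ time and $O(n)$ space for every norm. They ask whether less than quadratic time is possible in the plane. Later work treats the problem as that of maintaining a closest pair under insertions and deletions. For arbitrary dissimilarities and linear space, Eppstein (2000) obtains $O(n^2\log^2n)$ time, and the structure of Chan (2020) gives $O(n^2)$. For Minkowski metrics in fixed dimension, the structure of Bespamyatnikh (1998) has $O(\log n)$ update time and so yields the hierarchy in $O(n\log n)$ time. This is the best published worst-case bound known to us. Rohlf (1977) obtains better expected behavior on favorable data, and Bateni et al. (2024, 2025) give fast sequential and parallel algorithms that merge approximately closest pairs.

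Several other proximity problems are known to be no harder than sorting (Chan 2002, 2008; Buchin and Mulzer 2011). Single linkage can be derived from a minimum spanning tree (Gower and Ross 1969), and Krznaric and Levcopoulos (1995) extract hierarchies of well-separated clusters from such a tree in linear time. Centroid methods present a different difficulty. A merge creates a new point, which may be closer to a third cluster than either of its constituents was. This can cause another merge at a smaller height, and then another. Reciprocal nearest neighbors therefore cannot safely be merged out of turn (Murtagh 1983). Yet any comparison-based algorithm that finds the merges in their proper order needs $\Omega(n\log n)$ time, even if it is given a minimum spanning tree.

We show that the hierarchy can nevertheless be constructed from that tree in $O(n)$ time. The result holds for distinct points, for every norm, and for every rule that places $z$ within a constant multiple of $d(x,y)$ from $x$ and $y$. Some such condition on the rule is necessary. For data of polynomially bounded spread no spanning tree is needed, provided integer parts can be taken, and the $O(n\log n)$ bound falls to $O(n)$.

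The algorithm performs merges tentatively and withdraws those that prove wrong. In section 2 we describe a schedule under which the wasted work is linear. In section 3 we use packing arguments to confine the effect of merges of comparable height. In section 4 we combine these results into a clustering algorithm and examine its hypotheses.

## 2. An Algorithm for Causal Systems

Let $G=(V,E)$ be a graph with $m$ vertices, and let $N[v]$ consist of $v$ and its neighbors. An *event* is a record of constant size carrying a *time* from a linearly ordered set. Events and times can be compared in $O(1)$ steps. A *log* is a set of at most $K$ events with distinct times, and a *history* $h$ assigns a log $h_v$ to each vertex. Each vertex has a function $F_v$ that computes a log from the logs of $N[v]$ in $O(1)$ steps. We call this a *causal system* if, for constants $K$ and $g$,

(C1) at most $(r+1)^g$ vertices lie within $r$ edges of any vertex;

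(C2) for every $t$, the events of $F_v(h)$ with time at most $t$ depend only on the events of $h$ with time less than $t$.

A *solution* is a history with $h_v=F_v(h)$ for all $v$. There is at most one, since by (C2) two solutions cannot have an earliest disagreement.

Our algorithm combines optimistic execution with rollback (Jefferson 1985) and the idea, used for planar shortest paths by Henzinger, Klein, Rao and Subramanian (1997), of giving each region of a nested decomposition only a few steps at a time.

Let $\kappa(v)$ be the least time of an event belonging to just one of $h_v$ and $F_v(h)$, or $\infty$ if there is none. A *repair* at $v$, with time $t=\kappa(v)<\infty$, replaces $h_v$ by the events of $F_v(h)$ with time at most $t$. It preserves all events before $t$. It either installs one new event, with time $t$, or installs none and removes an event with time $t$. From (C2) we obtain:

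(R1) After a repair at $v$ with time $t$, we have $\kappa(v)>t$. If the repair changes another value $\kappa(u)$, then $u\in N[v]$ and the new value exceeds $t$.

We start with empty logs and treat the components of $G$ separately. An isolated vertex needs at most $K$ repairs, each adding an event. So assume that $G$ is connected and $m\ge2$. Put $\Delta=2^g$, which bounds $|N[v]|$, and $\epsilon=1/(10\Delta)$.

**Lemma 2.1** *In $O(m)$ time one can construct partitions $\Pi_0,\dots,\Pi_J$ of $V$, each refining the next, such that $\Pi_0$ consists of singletons, only $\Pi_J$ equals $\{V\}$, and*

(i) *the set $E_j$ of edges joining different blocks of $\Pi_j$ satisfies $|E_j|\le\epsilon^j|E|$;*

(ii) *each block of $\Pi_j$ has $2^{O(j^2)}$ vertices.*

*Proof.* We use ball growing (Awerbuch 1985). Contract the blocks of $\Pi_j$ to obtain a connected multigraph with edge set $E_j$. Grow a breadth-first ball about any remaining vertex. Let $e(r)$ count the edges inside the ball of radius $r$, and stop at the first $r$ for which at most $\epsilon e(r)$ edges lead to other remaining vertices. Remove the ball, make it a block of $\Pi_{j+1}$, and repeat. This takes $O(|E_j|)$ time and gives $|E_{j+1}|\le\epsilon|E_j|$, which proves (i) and the time bound.

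Suppose that any two vertices in a block of $\Pi_j$ are fewer than $D_j$ edges apart, where $D_0=1$. In a new block of radius $r$ they are fewer than $(2r+1)D_j$ edges apart. For $r\ge1$, the stopping rule and (C1) give
$$(1+\epsilon)^{r-1}\le e(r)\le\Delta\,((2r+1)D_j)^g .$$
Thus $r=O(1+\log D_j)$, and we may take $D_{j+1}=O(D_j(1+\log D_j))$. Induction gives $\log D_j=O(j^2)$, and (ii) follows from (C1). ●

Put $U_J=\emptyset$. For $j<J$, let $U_j$ consist of the ends of the edges in $E_j$ together with all sets $N[v]$ for $v\in U_{j+1}$. Then $U_0=V$ and $|U_j|\le\Delta m\epsilon^j+\Delta|U_{j+1}|$. Downward induction gives
$$|U_j|\le2\Delta m\epsilon^j\le2\Delta m\,10^{-j}.\tag{1}$$
The *rank* of $v$ is the least $j$ with $v\notin U_j$. All ranks are found in $O(m)$ time, and the ranks of adjacent vertices differ by at most one.

A block $R$ of $\Pi_j$ has *level* $j$. Its vertices of rank at most $j$ are *inner*, and the others are *outer*. Every neighbor of an inner vertex belongs to $R$. For $j\ge1$, the *children* of $R$ are its vertices of rank $j$ and, if $j\ge2$, the blocks of level $j-1$ within it. Let $\kappa(R)$ be the least value of $\kappa$ on its inner vertices, or equivalently on its children. Repairs outside $R$ do not affect this value, and repairs at inner vertices have time at least $\kappa(R)$. Hence (R1) implies:

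(R2) Once $\kappa(R)\ge t$, this remains true until an outer vertex of $R$ undergoes a repair with time less than $t$. Here $t=\infty$ is allowed.

Table 1 gives the algorithm.

**TABLE 1. Procedure VISIT($R$) for a Block of Level $j$**

| Algorithm | Time Complexity |
|---|---|
| **do twice**, stopping early if $\kappa(R)=\infty$: | |
| 1. Select a child of $R$ with least $\kappa$. | $O(1)$ |
| 2. If it is a vertex, repair it. If it is a block, VISIT it. | $O(j^2)$ |

NOTE: The main program calls VISIT($V$) until $\kappa(V)=\infty$. The bounds exclude recursive calls.

For the analysis, consider any finite number of calls by the main program. An *action* is a repair at a vertex $v$ or a visit to a block $R$. Its *scope* is $N[v]$ or $R$, respectively, and its time is the value of $\kappa(v)$ or $\kappa(R)$ when it starts. An action is *safe* if no repair made in its scope after its start has a smaller time. A visit is *spoiled* if it is safe but directly performs an unsafe action. Visits to $V$ are safe by (R2). Let $Y_j$ count the repairs at vertices of $U_j$.

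**Lemma 2.2** *At most $Y_j$ visits of level $j$ are spoiled.*

*Proof.* Let a spoiled visit $A$ to $R$ directly perform an unsafe action $B$ with time $t$. The scope of $B$ lies in $R$, so some repair in $R$ after the start of $B$ has time less than $t$. Let $C$ be the first such repair.

By (R2), $\kappa(R)\ge t$ from the start of $B$ until $C$. Therefore $C$ is made at an outer vertex. Moreover, any visit to $R$ that starts after $A$ and before $C$ has time at least $t$, and so is unsafe. Thus $C$ determines $A$ as the last safe visit to $R$ preceding it. Each vertex of $U_j$ is outer in exactly one block of level $j$, and the bound follows. ●

**Lemma 2.3** *We have $Y_j\le4K\Delta m\,10^{-j}$, and there are $O(m2^{-j})$ visits of level $j$.*

*Proof.* After a safe repair at $v$ with time $t$, (R1) keeps $\kappa(v)$ above $t$. An event installed by a safe repair is therefore never removed, and at most $K$ safe repairs at $v$ install events. Every other safe repair at $v$ removes an event installed by an unsafe one. So the number of repairs at $v$ is at most $K$ plus twice the number of unsafe repairs there.

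Since visits to $V$ are safe, each unsafe repair in $U_j$ occurs within a spoiled visit of some level $i>j$. Such a visit contains at most $2^{i-j}$ repairs in $U_j$. By Lemma 2.2,
$$Y_j\le K|U_j|+2\sum_{i>j}2^{i-j}Y_i .$$
The first assertion follows by downward induction from $Y_J=0$, using (1) and $2\sum_{s\ge1}5^{-s}=1/2$.

Let $Z_j$ count the visits of level $j$, with $Z_0=0$. At most $(Z_{j-1}+Y_{j-1})/2$ of them perform two actions. A visit to $R$ that performs only one ends with $\kappa(R)=\infty$. By (R2), an outer vertex must then be repaired before $R$ is visited again. Consequently
$$Z_j\le\tfrac12(Z_{j-1}+Y_{j-1})+|\Pi_j|+Y_j .$$
Since $|\Pi_j|\le|E_j|+1\le2|E_{j-1}|$, we obtain $Z_j\le Z_{j-1}/2+O(m10^{-j})$, which proves the second assertion. ●

**Theorem 2.4** *A causal system on $m$ vertices has a unique solution, and it can be computed deterministically in $O(m)$ time and space.*

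*Proof.* The bounds of Lemma 2.3 do not depend on the number of calls considered. Hence the main program stops, and it stops at a solution.

Keep the children of each block in a heap ordered by $\kappa$. All heaps are built in $O(m)$ time, and by Lemma 2.1 an update at level $j$ costs $O(j^2)$. We keep every entry current except those of blocks being visited, which are updated when their visits end.

A repair at a vertex of rank $j$ changes $\kappa$ at $O(1)$ vertices. These lie in the visited block $R$ and have rank $j-1$, $j$ or $j+1$. The repair therefore requires $O(1)$ updates in the heaps of $R$, its child blocks and its parent. The total time is
$$O\Big(m+\sum_{j\ge1}j^2(Y_{j-1}+Z_j)\Big)=O(m).\quad●$$

## 3. Packing and Locality in k Dimensions

We now turn to the geometry of centroid methods. The objects are distinct points of $R^k$, and we assume that

(G1) $d(x,y)=\|x-y\|$ for a fixed norm;

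(G2) for a constant $\mu\ge1$, the product $z$ of any $x$ and $y$ satisfies $\max\{d(z,x),d(z,y)\}\le\mu\,d(x,y)$.

Condition (G1) describes the dissimilarities of Day and Edelsbrunner (1984). Both UPGMC and WPGMC satisfy (G2) with $\mu=1$. After multiplying $d$ by a constant, we have $L_\infty\le d\le\gamma L_\infty$, where $L_\infty$ is the Chebychev metric and $\gamma$ is constant.

A set is *$\delta$-separated* if its pairwise distances are at least $\delta$. Comparison of volumes shows, for any norm, that
$$\text{a ball of radius }r\delta\text{ contains at most }(2r+1)^k\text{ points of a }\delta\text{-separated set.}\tag{2}$$

A *phase* from $\delta$ to $\delta'\in[2\delta,4\delta]$ starts with a $\delta$-separated set $S$ of clusters, called *sites*. It runs the defining algorithm until the clusters first become $\delta'$-separated. The next proof adapts the exponential potential used by Bateni et al. (2025) to bound dendrogram height. The same device is familiar from Conway's soldiers puzzle.

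**Lemma 3.1** *There are positive integers $\rho$ and $K$, depending only on $k$ and $\mu$, such that in any phase*

(i) *every product is at distance less than $\rho\delta$ from some site;*

(ii) *at most $K$ products lie within $\rho\delta$ of any one point.*

*Proof.* Take $\delta=1$. Fix a point $o$ and give cluster $x$ the weight $w(x)=2^{-d(o,x)/(8\mu)}$. If $d(o,S)\ge r$ for an integer $r\ge0$, then by (2) the total weight of the sites is at most
$$\sigma_r=\sum_{i\ge r}(2i+3)^k\,2^{-i/(8\mu)} .$$
Each merge in the phase has height less than 4, so its product $z$ is within $4\mu$ of both constituents $x$ and $y$. Hence $w(x)+w(y)\ge\sqrt2\,w(z)$, and the merge lowers the total weight by at least $w(z)/3$.

Choose $\rho$ with $\sigma_\rho<1$. Taking $o$ at a product shows that the initial total weight was at least 1, which proves (i). For any $o$, the weights of all products sum to at most $3\sigma_0$. Thus (ii) holds with $K=\lceil3\sigma_02^{\rho/(8\mu)}\rceil$. ●

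For a set $Q$ of objects, let $\mathrm{run}(Q,\delta)$ be the sequence of merges made by the defining algorithm on $Q$ alone until the clusters first become $\delta$-separated.

**Corollary 3.2** *If sets $Q_1,\dots,Q_s$ are pairwise at distance at least $(2\rho+1)\delta$, then $\mathrm{run}(Q_1\cup\dots\cup Q_s,\delta)$ is an interleaving of the sequences $\mathrm{run}(Q_i,\delta)$.*

*Proof.* Divide $\mathrm{run}(Q_i,\delta)$ into phases from $\delta/2^{j+1}$ to $\delta/2^j$. Summing the bounds of Lemma 3.1(i) shows that all its clusters lie within $\rho\delta$ of $Q_i$. By induction on the merges of the combined run, clusters from different sets are never closer than $\delta$. Each merge is therefore the next merge of one of the separate runs, and the combined run ends exactly when all of them have ended. ●

The algorithm will locate such independent sets with the help of a sparse graph. Edge lengths, and the balls in the following definition, are measured by $L_\infty$. A graph $H$ on the objects is a *skeleton* if, for positive integer constants $\eta$ and $\zeta$,

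(S1) any objects $p$ and $q$ are joined by a path whose edges each have length at most $\eta L_\infty(p,q)$;

(S2) for every ball of radius $r>0$, at most $\zeta$ edges of length at least $r$ have an end in the ball.

A skeleton is connected and, as small $r$ shows, has bounded degree. Measuring with another fixed norm changes only the constants, because norms are equivalent and a ball can be covered by $O(1)$ balls that are smaller by a constant factor.

**Proposition 3.3** *A minimum spanning tree of the objects, with respect to any fixed norm, is a skeleton.*

*Proof.* Work in that norm. No edge on the tree path from $p$ to $q$ is longer than $\|p-q\|$, which gives (S1).

For (S2), let the ball have center $o$. Write each edge in question as $ab$, with $a$ in the ball, $b=a+\ell u$, $\|u\|=1$ and $\ell\ge r$. Suppose two such edges $ab$ and $a'b'$ satisfy $\ell\ge\ell'$, $\|a-a'\|<r/2$ and $\|u-u'\|<1/2$. Then
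$$\|b-b'\|<r/2+(\ell-\ell')+\ell'/2\le\ell .$$
Deleting $ab$ leaves $a'$ and $b'$ in the same component. Either $aa'$ or $bb'$ then reconnects the tree more cheaply, a contradiction.

The points $((a-o)/r,\,u)$ are therefore $\frac12$-separated in the unit ball of $R^{2k}$, under the maximum of the two norms. By (2) there are at most $25^k$ of them. ●

A skeleton can also be obtained by sorting, through the shifted orders of Chan (1998, 2002).

**Proposition 3.4** *Let the objects lie in $[0,2^b)^k$ and have pairwise Chebychev distances at least 1. Put $s=2k+1$. For $0\le j<s$, sort the objects $p$ by the integer formed by interleaving the bits of the $k$ numbers $\lfloor p_a+j2^b/s\rfloor$, $1\le a\le k$, and join consecutive objects. The union of these $s$ paths is a skeleton.*

*Proof.* For each shift $j$ and each $i\ge0$, consider the grid of half-open cubes of side $2^i$ in the shifted coordinates. The objects in one cube are consecutive on path $j$.

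Given $p$ and $q$, choose the least $i$ with $2^i\ge sL_\infty(p,q)$. If $i>b$, one cube contains all objects. Otherwise, since $2^{b-i}$ is invertible modulo $s$, each multiple of $2^i/s$ is a cube boundary for exactly one shift. Each coordinate thus separates $p$ from $q$ for at most one shift, and for some shift they share a cube. This proves (S1) with $\eta=2s$.

Given $r$, choose the greatest $i$ with $2^i\le\max\{r,1\}$. An edge of length at least $r$ joins different cubes of side $2^i$. A ball of radius $r$ meets at most $5^k$ cubes of grid $j$, and at most two edges of path $j$ leave each cube. This proves (S2) with $\zeta=2s5^k$. ●

## 4. A Linear-Time Centroid SAHN Clustering Algorithm

Running times are measured under two assumptions.

(A1) An evaluation of $d$, or of the rule, takes $O(1)$ time.

(A2) Arithmetic and comparisons on real numbers, and the usual operations on integers of $O(\log n)$ bits, take $O(1)$ time.

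Taking the integer part of a real number is not assumed except where stated.

We first express a phase as a causal system. Keys cannot serve as times, because successive keys may decrease. Instead we use lexicographically ordered triples. Give each initial cluster the time $(-\infty,0,-\infty)$. If a pair $x,y$ has key $c$, and the later of their times is $(M,i,c')$, put
$$\tau(x,y)=\begin{cases}(c,0,c)&\text{if }c>M,\\(M,i+1,c)&\text{otherwise.}\end{cases}\tag{3}$$
This exceeds the times of both $x$ and $y$. If the pair is merged, the merge and its product receive the time $\tau(x,y)$.

**Lemma 4.1** *From any initial set of clusters, the defining algorithm always merges the unique current pair with least $\tau$, and the times of its merges increase strictly. Two clusters $x,y$ occurring in a phase, with different labels and $d(x,y)<\delta'$, are merged with each other if and only if neither is consumed by a merge with time less than $\tau(x,y)$.*

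*Proof.* Initially a pair with key $c$ has $\tau=(c,0,c)$. We maintain the following invariant: the newest product $z$, with time $(M,i,c')$, is later than every other current cluster, and every current pair avoiding $z$ has key greater than $M$.

Under this invariant, a pair with key $c>M$ has $\tau=(c,0,c)$. A pair with key $c\le M$ contains $z$ and has $\tau=(M,i+1,c)$. Thus $\tau$ orders the current pairs as their keys do, and all its values exceed the time of $z$. If the next merge has key $c>M$, all surviving pairs have keys greater than $c$. Otherwise the merge consumes $z$, and all surviving pairs have keys greater than $M$. The invariant is preserved, and the first assertion follows.

In the second assertion, necessity is clear. For sufficiency, consider the moment when exactly the merges with time less than $\tau(x,y)$ have been made. Both $x$ and $y$ are present, so the phase is not over. The next merge has time at least $\tau(x,y)$, and by the first assertion it must be the merge of $x$ and $y$. ●

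Put $\lambda=2\rho+8\mu$. The *site graph* of a phase joins sites at distance at most $\lambda\delta$.

**Lemma 4.2** *Given the site graph, the merges of a phase can be computed in $O(|S|)$ time, together with a site within $\rho\delta$ of each product.*

*Proof.* Take $\delta=1$. At most $(2\lambda r+1)^k$ sites lie within $r$ edges of a site, so (C1) holds. Call the site nearest to a cluster, with ties broken by label, its *home*. Name a cluster by its label and time; distinct clusters of the phase have distinct names. An event records a time, a product and the names of two constituents. Let $h^*_v$ consist of the true merges whose products have home $v$. By Lemmas 3.1 and 4.1 it is a log.

For any history $h$, define $F_v(h)$ as follows. The *candidates* are the sites in $N[v]$ and the products recorded in their logs, each product having the time of its event. Consider each pair $x,y$ of candidates with different labels, total size at most $n$, and $d(x,y)<\delta'$. Compute its product $z$, and propose the merge with time $\tau(x,y)$ if

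(a) $d(z,v)<\rho$, and $v$ is the site of $N[v]$ nearest to $z$, with ties broken by label;

(b) no event in the logs of $N[v]$ with time less than $\tau(x,y)$ names $x$ or $y$ as a constituent.

Discard any proposals that share a time, and retain the earliest $K$ of the others, or all of them if there are fewer. This takes $O(1)$ time. The proposals with time at most $t$ depend only on events with time less than $t$, so (C2) holds.

We claim that $F_v(h^*)=h^*_v$. Suppose that $x$ and $y$ occur in the phase, that $d(x,y)<\delta'$, and that their product would lie within $\rho$ of $v$. By (G2), $x$ and $y$ lie within $\rho+4\mu$ of $v$. Their homes are therefore in $N[v]$, and both are candidates. Any true merge consuming $x$ or $y$ has its product within $\rho+8\mu$ of $v$, and so is recorded in $N[v]$. By Lemma 4.1, condition (b) holds exactly when $x$ and $y$ are truly merged. In that case the home of the product lies within $2\rho$ of $v$, so (a) holds exactly when the home is $v$. The proposals are thus precisely the events of $h^*_v$, and none is discarded.

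Theorem 2.4 now computes $h^*$. The constituents of each merge are found in $O(1)$ time among the candidates at its home. ●

It remains to arrange the phases without sorting the edges of the skeleton $H$, and to construct their site graphs. Put $\Lambda=\eta(2\rho+1)$, and let $H(\delta)$ be the subgraph formed by all objects and the edges shorter than $\Lambda\delta$. By (S1), its components are pairwise at distance at least $(2\rho+1)\delta$, so Corollary 3.2 applies to them.

The procedure in Table 2 returns the component $Q$ of $p$ in $H(\theta)$, together with the clusters left by $\mathrm{run}(Q,\theta)$. An edge used in step 3 is a *joining edge*. The joining edges inside $Q$ form a spanning tree of $Q$, whose length we denote by $W(Q)$.

**TABLE 2. Centroid SAHN Clustering Procedure RAISE($p,\theta$)**

| Algorithm | Time Complexity |
|---|---|
| 0. Mark $p$ and set $Q=\{p\}$. | $O(1)$ |
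| **repeat** | |
| 1. If $Q$ has only one cluster, find the length $\ell$ of a shortest edge leaving $Q$ and set $\delta=\min\{\theta/2,\ell/\Lambda\}$. If it has one cluster and no such edge, halt. | $O(1+W/\delta)$ |
| 2. Set $\delta'=\theta$ if $\theta\le4\delta$, and $\delta'=2\delta$ otherwise. | $O(1)$ |
| 3. While an edge $uq$ shorter than $\Lambda\delta'$ has $u\in Q$ and $q\notin Q$, add the result of RAISE($q,\delta$) to $Q$. | $O(1+f+W/\delta)$ |
| 4. Perform the phase from $\delta$ to $\delta'$ on the clusters of $Q$. Set $\delta=\delta'$. | $O(1+f+W/\delta)$ |
| **until** $\delta=\theta$ | |

NOTE: The main program calls RAISE($p,\infty$) for any object $p$. In one pass through the loop, $f$ is the number of recursive calls, $W$ is $W(Q)$ after step 3, and the *scale* $\delta$ is the value after step 1. The bounds exclude recursive calls.

**Theorem 4.3** *Let $k$ be fixed, and assume (G1), (G2), (A1) and (A2). Given a skeleton of $n$ distinct points of $R^k$, their hierarchy can be computed deterministically in $O(n)$ time and space.*

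*Proof.* We first establish correctness. By induction, each call starts with the component of $p$ in $H(\theta)$ unmarked, and after step 1 the following hold: $\delta\le\theta/2$; the set $Q$ is the component of $p$ in $H(\delta)$; and its clusters are those left by $\mathrm{run}(Q,\delta)$.

These statements hold in the first pass. In later passes, step 1 can only increase $\delta$, and it changes neither the component nor its single cluster. Step 2 gives $2\delta\le\delta'\le4\delta$, with $\delta'=\theta$ or $\delta'<\theta/2$.

During step 3, $Q$ consists of the objects marked since the call began. It is a union of components of $H(\delta)$ within the component of $p$ in $H(\theta)$. Hence the component of $q$ in $H(\delta)$ is unmarked, as the recursive call requires. When step 3 ends, $Q$ is a component of $H(\delta')$, and by Corollary 3.2 its clusters are those left by $\mathrm{run}(Q,\delta)$. Step 4 extends this run to $\delta'$.

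Each call marks a new object, and each pass at least doubles $\delta$. Calls with finite $\theta$ therefore return, and the main call halts with all objects in one cluster. The merges recorded are those of the defining algorithm.

Next we verify the bounds in Table 2. With $Q$ we keep its clusters and the edges leaving it. Each cluster has an *anchor*, an object of $Q$ within distance $\rho\delta$. An object is its own anchor, and a product inherits the anchor of its home. This is valid because $2\rho\delta\le\rho\delta'$.

We also keep a cyclic list, the *tour*, containing the anchors and the ends in $Q$ of the leaving edges. Its length as a closed polygon is at most $2W(Q)$. Indeed, splicing two tours at the ends of a joining edge adds at most twice that edge's length. After step 4 we delete objects that are no longer needed, which cannot lengthen the tour.

Let $Q'$ be any of the $f+1$ components of $H(\delta)$ united in a pass. A walk around its spanning tree shows that it can be covered by $O(1+W(Q')/\delta)$ balls of radius $\delta$. Its leaving edges have length at least $\delta$, and its clusters are $\delta$-separated and lie within $\rho\delta$ of it. By (S2) and (2), it has $O(1+W(Q')/\delta)$ leaving edges, clusters and tour entries.

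Steps 1 and 3 scan these edges a constant number of times, discarding those that become internal. Membership in $Q$ is tested in $O(1)$ time by numbering the objects as they are marked, since $Q$ consists of those marked no earlier than $p$.

For step 4, take a grid of side $\delta$ with its origin on the tour. Walk along the tour, finding each object's cell from its predecessor's by repeated addition or subtraction of $\delta$. Then find the cell of each cluster from that of its anchor. This takes $O(1+f+W/\delta)$ time and produces integer coordinates of magnitude $O(1+W/\delta)$. Each cell holds $O(1)$ clusters, and the neighbors of a site lie in $O(1)$ nearby cells. A radix sort of the occupied cells, together with requests for these nearby cells, yields the site graph within the same bound. Lemma 4.2 completes the step.

Finally we sum over all passes. The values $f$ sum to $n-1$. A joining edge is shorter than $4\Lambda\delta$ in the pass that introduces it. The scale at least doubles from each pass that counts this edge in $W$ to the next such pass, whether in the same call or in its caller. Consequently
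$$\sum_{\text{passes}}W/\delta\le8\Lambda(n-1).\tag{4}$$

At most $2n$ passes make a recursive call or end a call, and these include every pass in which step 1 finds a single cluster. By (4), $O(n)$ passes have $W\ge\delta$. In any other pass, $Q$ has two clusters within $(\gamma+2\rho)\delta$ of each other. Since the scale keeps doubling, the same call performs a merge or ends within $O(1)$ passes. There are $n-1$ merges and $n$ calls, so there are $O(n)$ passes altogether. The total time, and hence the space, is $O(n)$. ●

The *spread* of the objects is the ratio of their largest to their smallest distance. Let $\mathrm{sort}(n,b)\ge n$ denote the time needed to sort $n$ integers of $O(b)$ bits.

**Corollary 4.4** *For fixed $k$ and $n$ distinct points, under (G1), (G2), (A1) and (A2), the hierarchy can be computed*

(i) *in $O(n)$ time from a minimum spanning tree in any fixed norm;*

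(ii) *in $O(n)$ time from the points alone, if their spread is at most $n^c$ for a given constant $c$ and integer parts of $O(\log n)$ bits can be taken in $O(1)$ time;*

(iii) *in $O(\mathrm{sort}(n,b))$ time from the points alone, if the coordinates are integers of $b\ge\log n$ bits and operations on $O(b)$-bit integers, including bit interleaving, take $O(1)$ time.*

*The chronological order of the merges requires one further sort. For UPGMC with the Manhattan, Euclidean or Chebychev metric, (iii) holds with integer arithmetic only and with this order included. If also $b=O(\log n)$, the total time is $O(n)$ and no interleaving instruction is needed.*

*Proof.* Part (i) follows from Proposition 3.3, and part (iii) from Proposition 3.4. For (ii), translate and scale a copy of the points so that Proposition 3.4 applies with $b=O(\log n)$. This does not affect (S1) or (S2). For such $b$, table lookup interleaves the bits and radix sort takes $O(n)$ time.

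To order the merges, evaluate (3) upward through the whole hierarchy, with the objects as initial clusters. By Lemma 4.1 it suffices to sort the resulting times.

For UPGMC, represent a cluster by its size and coordinate sums, and represent Euclidean distances by their squares. Even tentative products have size at most $n$, so all records have $O(b)$ bits.

Every scale has the form $2^i\ell/\Lambda$ for an integer $i$ and an integer edge length $\ell$. A recursive call requires an edge shorter than $4\Lambda\delta$, so every scale is at least $1/(8\Lambda)$. Every scale is also $O(2^b)$, because it is bounded by an edge length or by a distance between two centroids. Scales are therefore fractions of $O(b)$ bits, and all comparisons can be made exactly.

Lastly, the represented dissimilarities are fractions with denominators at most $n^4$. Multiplying them by $n^8$ and rounding down preserves their strict order, so times can be sorted as $O(b)$-bit integers. ●

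Word-sized integers can be sorted in linear space in $O(n\log\log n)$ deterministic time (Han 2004), or in $O(n\sqrt{\log\log n})$ expected time (Han and Thorup 2002). These bounds carry over to (iii).

The last result shows why the theorem needs a skeleton, why it omits the chronological order, and why it restricts the rule. Its lower bounds concern decision trees with a bounded number of outcomes per test.

**Proposition 4.5** *Let $k=1$.*

(i) *The UPGMC or WPGMC hierarchy determines the sorted order of the objects in $O(n)$ time.*

(ii) *For these methods, listing the merges chronologically requires $\Omega(n\log n)$ tests, even when a minimum spanning tree is given.*

(iii) *For some rule violating (G2), computing the hierarchy requires $\Omega(n\log n)$ tests, even when a minimum spanning tree is given.*

*Proof.* For (i), a closest pair is adjacent on the line, and its product lies between its members. Every cluster therefore consists of consecutive objects. Order the two children of each node by their points and read off the leaves.

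For (ii), take the objects $10i$ and $10i+1+u_i$ for $1\le i\le n/2$, with distinct $u_i\in[0,1)$. The minimum spanning tree is always the same path. The first $n/2$ merges occur in the order of the $u_i$, so there are at least $(n/2)!$ possible outputs.

For (iii), use the same objects and place every product at 0. The pairs then join one growing cluster in the order of the $u_i$, and there are $(n/2)!/2$ possible trees. ●

## 5. Conclusion

In fixed dimension, the exact hierarchy of a centroid method satisfying (G2) can be obtained from a minimum spanning tree of distinct points in linear time and space, whatever the norm. A constant number of integer sorts can take the place of the tree. For the unweighted and weighted centroid methods on data of polynomial spread, with integer parts available, this replaces the $O(n^2)$ bound of Day and Edelsbrunner and the later $O(n\log n)$ bound by the optimal $O(n)$. Faster spanning tree algorithms also transfer directly. An example is the $O(n\sqrt{\log n})$ expected-time algorithm of van der Hoog et al. (2026) for planar points presorted on both coordinates.

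Three questions remain. First, our constants are large and grow at least exponentially with $k$, and we make no claim of practical speed. Sharp values of $\rho$ and $K$ for UPGMC and WPGMC would be a first step toward a usable algorithm.

Second, Proposition 4.5(i) recovers a skeleton from the hierarchy on the line. We do not know whether this can be done in linear time in every fixed dimension, which would make the two problems equivalent.

Third, the minimum variance and group average methods fall outside (G1). It would be interesting to know whether their hierarchies can also be obtained from a minimum spanning tree in linear time.
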